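\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\T}{\top}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bE}{\mathbf E}\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}\newcommand{\bh}{\mathbf h}\newcommand{\bt}{\mathbf t}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
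\newcommand{\bSigma}{\boldsymbol\Sigma}\newcommand{\bOmega}{\boldsymbol\Omega}
\newcommand{\bTheta}{\boldsymbol\Theta}\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bGamma}{\boldsymbol\Gamma}\newcommand{\bgamma}{\boldsymbol\gamma}
\newcommand{\bPhi}{\boldsymbol\Phi}\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bPsi}{\boldsymbol\Psi}\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bUps}{\boldsymbol\Upsilon}\newcommand{\bLambda}{\boldsymbol\Lambda}
\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\calM}{\mathcal M}\newcommand{\calD}{\mathcal D}\newcommand{\calS}{\mathcal S}
\DeclareMathOperator{\off}{off}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecc}{vec}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cd}{Condition}
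\newtheorem{remark}{Remark}

\title{\bf\Large A Short Proof of the Eigengap-free Rate for\\ Matrix Time Series CP-factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chang, Du, Huang and Yao on the convergence rate of their estimator for the possibly rank-deficient loadings of a matrix CP-factor model. The original proof rests on a sensitivity theorem for non-orthogonal joint diagonalization. We replace that theorem by a pigeonhole argument. The $d$ matrices to be diagonalized span nearly the same space as $d$ matrices of rank one, and a nearly diagonal matrix of rank one has at most one large entry. Apart from textbook linear algebra, the only result quoted is a Bernstein inequality for mixing sequences. The proof also shows that the rate is attained without the basis rotation built into the estimator.
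\end{abstract}

\noindent{\it Keywords}: CP-decomposition; joint diagonalization; matrix time series; perturbation bound.

\section{Introduction}

Factor models reduce a large matrix time series to a few latent series. In the model based on the canonical polyadic (CP) decomposition, the $p\times q$ observation at time $t$ is
\begin{equation}\label{eq:model}
\bY_t=\bA\diag(\bx_t)\bB^\T+\beps_t\,,\qquad t\ge1\,.
\end{equation}
Here $\bx_t=(x_{t,1},\ldots,x_{t,d})^\T$ is latent, $d<\min(p,q)$ is fixed, and $\beps_t$ is white noise. The loading matrices $\bA=(\ba_1,\ldots,\ba_d)$ and $\bB=(\bb_1,\ldots,\bb_d)$ have unit columns and ranks $d_1$ and $d_2$.

Chang et al.\ (2023) and Han et al.\ (2024) estimate the loadings when $d_1=d_2=d$. Chang, Du, Huang and Yao (2024), hereafter CDHY, remove this restriction. Following De Lathauwer (2006), they reduce the problem to the joint diagonalization of $d$ symmetric $d\times d$ matrices. Their main result, Theorem 2 of that paper, gives a rate which involves no gaps between nonzero eigenvalues. Later work studies other estimators, based on iterated projections (Chang et al., 2026) or on quasi-likelihood (Ye and Yau, 2026). We know of no other proof of the theorem of CDHY.

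The proof in CDHY aligns estimated and population bases by four orthogonal matrices. It then carries the estimation error through a null space and through a basis rotation defined by an inverse square root. Finally it invokes the first-order expansion of the joint diagonalizer due to Afsari (2008).

In this paper we prove the same theorem using two observations. First, no alignment is needed if the true matrices $\ba_\ell\bb_\ell^\T$ are written directly in the estimated basis. Their coordinate vectors $\bt_1,\ldots,\bt_d$ are the targets of the joint diagonalization. Second, the matrices being diagonalized are, up to a small error, a well-conditioned basis of the span of $\bt_1\bt_1^\T,\ldots,\bt_d\bt_d^\T$. A matrix $\bPhi$ which nearly diagonalizes them must therefore nearly diagonalize each $\bt_\ell\bt_\ell^\T$. This forces $\bPhi\bt_\ell$ to be close to a coordinate axis, so that $\bt_\ell$ is nearly parallel to a column of $\bPhi^{-1}$.

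Several ingredients have earlier sources. In the noiseless case our pigeonhole step is the easy, full-rank case of the permutation lemma of Kruskal (1977); see also Jiang and Sidiropoulos (2004), and Bhaskara et al.\ (2014) for a robust form of the general lemma. Shi et al.\ (2015) and Cai and Li (2019) give error bounds for approximate diagonalizers of general families, and Proposition \ref{pro:jd}(i) is an elementary bound of that type for the special family arising here. Bhaskara et al.\ (2019) analyze the perturbed null space of a rank-one detector for a related algorithm. Lemma \ref{lem:sub} is a standard variant of the theorem of Wedin (1972), and Lemma \ref{lem:eps} uses the thresholding argument of Bickel and Levina (2008). We prove all of these steps in the form needed.

Section \ref{sec:pre} sets up the population quantities, and Section \ref{sec:id} expresses identifiability as an inequality. Section \ref{sec:est} recalls the estimator and gives the bound for joint diagonalization. Section \ref{sec:asy} states the theorem. The proofs are in Appendices \ref{app:pro}--\ref{app:lem}.

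\textit{Notation}. Let $[m]=\{1,\ldots,m\}$. We write $|\cdot|_2$ for the Euclidean norm of a vector or an array, and $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms. A matrix $\bH$ has column space $\calM(\bH)$ and $i$-th largest singular value $\sigma_i(\bH)$, and $\off(\bH)$ is $\bH$ with its diagonal set to zero. For a matrix, $O(x)$ refers to the spectral norm. The constants in $O(\cdot)$ and $\lesssim$ never depend on $(n,p,q)$, and $x_n\ll y_n$ means $x_n/y_n\to0$. A square matrix $\bH$ is \emph{well conditioned} if $\bH$ and $\bH^{-1}$ are both $O(1)$. In that case, for small $x$, any matrix $\bH+O(x)$ is well conditioned and has inverse $\bH^{-1}+O(x)$.

\section{Preliminary}\label{sec:pre}

Put $\bC=(\bb_1\otimes\ba_1,\ldots,\bb_d\otimes\ba_d)$ and $\by_t=\vecc(\bY_t)$, so that $\by_t=\bC\bx_t+\vecc(\beps_t)$. Our Conditions \ref{cd:1}--\ref{cd:6} are those of CDHY, with the same numbering.

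\begin{cd}\label{cd:1}
(i) $\rank(\bC)=d$. (ii) $\E(\beps_t)=\mathbf 0$ for all $t$, $\E(\beps_t\otimes\beps_s)=\mathbf 0$ for $t\ne s$, and $\E(x_{t,\ell}\beps_s)=\mathbf 0$ for $t\le s$ and $\ell\in[d]$.
\end{cd}

Fix a linear combination $\xi_t$ of the entries of $\bY_t$ and positive integers $K$ and $\tilde K$. With bars denoting averages over $t\in[n]$, let
\begin{align*}
\bSigma_1(k)&=\frac1{n-k}\sum_{t=k+1}^n\E\{(\bY_t-\E\bar\bY)(\xi_{t-k}-\E\bar\xi)\}\,,\qquad k\in[K]\,,\\
\bSigma_2(k)&=\frac1{n-k}\sum_{t=k+1}^n\E\{(\by_t-\E\bar\by)(\by_{t-k}-\E\bar\by)^\T\}\,,\qquad k\in[\tilde K]\,,
\end{align*}
and
\begin{equation}\label{eq:M12}
\bM_1=\sum_{k=1}^K\bSigma_1(k)\bSigma_1(k)^\T,\qquad
\bM_2=\sum_{k=1}^K\bSigma_1(k)^\T\bSigma_1(k)\,.
\end{equation}
Let the columns of $\bP$ and $\bQ$ be the $d_1$ and $d_2$ leading orthonormal eigenvectors of $\bM_1$ and $\bM_2$, respectively. With $\bR=\bQ\otimes\bP$, let the columns of $\bW$ be the $d$ leading orthonormal eigenvectors of
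\begin{equation}\label{eq:M}
\bM=\sum_{k=1}^{\tilde K}\{\bR^\T\bSigma_2(k)\bR\}\{\bR^\T\bSigma_2(k)\bR\}^\T.
\end{equation}

\begin{cd}\label{cd:2}
The ranks of $\bM_1$, $\bM_2$ and $\bM$ are $d_1$, $d_2$ and $d$, respectively.
\end{cd}

In CDHY the requirement on $\bM$ appears in the text preceding their Condition 3. By Condition \ref{cd:1}(ii), $\beps_t$ contributes nothing to $\bSigma_1(k)$ or $\bSigma_2(k)$. Hence $\bSigma_1(k)=\bA\bD_k\bB^\T$ for a diagonal $\bD_k$, and $\calM\{\bSigma_2(k)\}\subset\calM(\bC)$. Comparing ranks gives $\calM(\bP)=\calM(\bA)$ and $\calM(\bQ)=\calM(\bB)$, and then $\calM(\bR\bW)=\calM(\bC)$. Thus
\begin{equation}\label{eq:C}
\bC=\bR\bW\bTheta
\end{equation}
for a $d\times d$ matrix $\bTheta$ with the same singular values as $\bC$.

\section{Identification of $(\bA,\bB)$}\label{sec:id}

For matrices $\bD=(d_{i,j})$ and $\bF=(f_{i,j})$ of equal size, the rank-one detector of De Lathauwer (2006) is the array $\bPsi(\bD,\bF)$ with entries
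\[
d_{i,k}f_{j,l}+d_{j,l}f_{i,k}-d_{i,l}f_{j,k}-d_{j,k}f_{i,l}\,.
\]
It is symmetric and bilinear, $|\bPsi(\bD,\bF)|_2\le4\|\bD\|_{\rm F}\|\bF\|_{\rm F}$, and $\bPsi(\bD,\bD)=\mathbf 0$ if $\bD$ has rank one. For $\bL=(\vecc\bL_1,\ldots,\vecc\bL_d)$ and a symmetric $d\times d$ matrix $\bX=(x_{i,j})$, define
\[
\Omega_{\bL}(\bX)=\sum_{i,j=1}^dx_{i,j}\bPsi(\bL_i,\bL_j)\,.
\]
If $\bT$ is $d\times d$, and $\bP_0$ and $\bQ_0$ have orthonormal columns, then
\begin{equation}\label{eq:inv}
|\Omega_{(\bQ_0\otimes\bP_0)\bL\bT}(\bX)|_2=|\Omega_{\bL}(\bT\bX\bT^\T)|_2\,.
\end{equation}
Indeed, bilinearity accounts for $\bT$. Replacing each $\bL_i$ by $\bP_0\bL_i\bQ_0^\T$ applies the isometry $\bP_0\otimes\bP_0\otimes\bQ_0\otimes\bQ_0$ to the array.

Write $\bW=(\vecc\bW_1,\ldots,\vecc\bW_d)$ with $d_1\times d_2$ matrices $\bW_i$, and let $\bOmega$ have the vectorized arrays $\bPsi(\bW_i,\bW_j)$, $i\le j$, as its columns. For $\bh=(h_{i,j})_{i\le j}$, let $\calS(\bh)$ be the symmetric matrix with diagonal entries $h_{i,i}$ and off-diagonal entries $h_{i,j}/2$. Then
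\begin{equation}\label{eq:h}
|\bOmega\bh|_2=|\Omega_{\bW}\{\calS(\bh)\}|_2\qquad\text{and}\qquad
2^{-1/2}|\bh|_2\le\|\calS(\bh)\|_{\rm F}\le|\bh|_2\,.
\end{equation}
Proposition \ref{pro:id} is a quantitative form of De Lathauwer's identifiability criterion.

\begin{proposition}\label{pro:id}
Let $d\ge2$, let Conditions \ref{cd:1} and \ref{cd:2} hold, and put $\omega=\sigma_{d(d-1)/2}(\bOmega)$. Then $\Omega_{\bC}$ vanishes on diagonal matrices, and every symmetric $\bX$ satisfies
\[
|\Omega_{\bC}(\bX)|_2\ge\omega\,\sigma_d^2(\bC)\,\|\off(\bX)\|_{\rm F}\,.
\]
\end{proposition}

\section{Estimation}\label{sec:est}

\subsection{Estimating $\bA$ and $\bB$}

The theorem concerns the event on which the estimated ranks $(\hat d_1,\hat d_2,\hat d)$ are correct. We therefore describe and analyze the procedure of CDHY run with the true ranks.

\begin{enumerate}
\item[\it Step 1.] For $i=1,2$, form the sample version of $\bSigma_i(k)$ by deleting every expectation sign. Set to zero its entries of modulus less than $\delta_i$, and call the result $\hat\bSigma_i(k)$. Obtain $\hat\bM_1,\hat\bM_2,\hat\bP,\hat\bQ$ by using $\hat\bSigma_1(k)$ in \eqref{eq:M12}.
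\item[\it Step 2.] Obtain $\hat\bM$ and $\hat\bW$ by using $\hat\bSigma_2(k)$ and $\hat\bR=\hat\bQ\otimes\hat\bP$ in \eqref{eq:M}. Build $\hat\bOmega$ from $\hat\bW$ as $\bOmega$ is built from $\bW$.
\item[\it Step 3.] Take orthonormal right-singular vectors $\tilde\bh_1,\ldots,\tilde\bh_d$ of $\hat\bOmega$ for its $d$ smallest singular values, and put $\tilde\bH_m=\calS(\tilde\bh_m)$. Choose a unit vector $\bphi$ for which $\tilde\bH=\sum_m\phi_m\tilde\bH_m$ is invertible. Let $\bUps_0$, $\bUps_1$ and $\bUps_2$ have $m$-th columns $\vecc(\tilde\bH_m)$, $\vecc(\tilde\bH^{-1}\tilde\bH_m)$ and $\vecc(\tilde\bH_m\tilde\bH^{-1})$. Rotate to $\hat\bH_m=\sum_k\hat\pi_{k,m}\tilde\bH_k$, where
\begin{equation}\label{eq:Pi}
\hat\bPi=(\hat\pi_{k,m})=\{2(\bUps_0^\T\bUps_2)(\bUps_1^\T\bUps_2+\bUps_2^\T\bUps_1)^{-1}(\bUps_2^\T\bUps_0)\}^{-1/2}.
\end{equation}
(The length of $\bphi$ does not affect $\hat\bPi$.)
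\item[\it Step 4.] Let $\calD$ be the set of invertible $d\times d$ matrices whose inverses have unit columns. Find a joint diagonalizer $\bPhi\in\calD$ of $\hat\bH_1,\ldots,\hat\bH_d$, and put $\hat\bTheta=(\hat\btheta_1,\ldots,\hat\btheta_d)=\bPhi^{-1}$.
\item[\it Step 5.] Reshape $\hat\bW\hat\btheta_j$ into a $d_1\times d_2$ matrix $\hat\bC_j$, with leading left- and right-singular vectors $\hat{\mathbf u}_j$ and $\hat{\mathbf v}_j$. Return $\hat\ba_j=\hat\bP\hat{\mathbf u}_j$ and $\hat\bb_j=\hat\bQ\hat{\mathbf v}_j$ for $j\in[d]$.
\end{enumerate}

\subsection{The joint diagonalization}\label{sec:jd}

Let $\bd_{i,j}\in\mathbb R^d$ list the $(i,j)$-th entries of the matrices $\bD_m=\bPhi\hat\bH_m\bPhi^\T$, $m\in[d]$, and define
\[
r(\bPhi)=\Big(\sum_{i\ne j}|\bd_{i,j}|_2^2\Big)^{1/2},\qquad
g(\bPhi)=\max_{i\ne j}|\bd_{i,j}^\T\bd_{j,j}|\,.
\]
Thus $r^2$ is the Frobenius criterion which a joint diagonalizer seeks to minimize, and $g$ measures the failure of stationarity. CDHY compute $\bPhi$ by the algorithm of Ziehe et al.\ (2004), whose fixed-point equations are $g(\bPhi)=0$. The equilibrium equations $\off\{\sum_m\off(\bD_m)\bD_m\}=\mathbf 0$ considered by Afsari (2008) read $\bd_{i,j}^\T\bd_{j,j}=-\sum_{k\ne i,j}\bd_{i,k}^\T\bd_{k,j}$. They give $g\lesssim r^2$, also after a well-conditioned rescaling of the rows of $\bPhi$. Proposition \ref{pro:jd} handles minimizers and both kinds of stationary point together.

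\begin{proposition}\label{pro:jd}
Let $\bT=(\bt_1,\ldots,\bt_d)$ and $\bGamma=(\gamma_{\ell,m})$ be $d\times d$ matrices such that each $\bt_\ell$ is a unit vector and $\bT^{-1},\bGamma,\bGamma^{-1}$ have spectral norms at most $N$. Let the symmetric matrices $\hat\bH_m$ satisfy
\[
\Big\|\hat\bH_m-\sum_{\ell=1}^d\gamma_{\ell,m}\bt_\ell\bt_\ell^\T\Big\|_2\le\eta\,,\qquad m\in[d]\,.
\]
Then $r(\bT^{-1})\lesssim\eta$. Moreover, if $\bPhi\in\calD$ and $r(\bPhi)+\eta$ is below a small constant, then
\begin{enumerate}
\item[(i)] after reordering the columns of $\bPhi^{-1}$ and changing their signs, $\bPhi^{-1}=\bT+O\{r(\bPhi)+\eta\}$;
\item[(ii)] $r(\bPhi)\lesssim g(\bPhi)+\eta$.
\end{enumerate}
All the constants depend only on $d$ and $N$.
\end{proposition}

\section{Asymptotic properties}\label{sec:asy}

Write $\bY_t=(y_{i,j,t})$, and let $\alpha(k)$ be the supremum of $|\P(A\cap B)-\P(A)\P(B)|$ over all $s$, $A\in\sigma(\bY_t:t\le s)$ and $B\in\sigma(\bY_t:t\ge s+k)$. Stationarity is not assumed. Below, $K_1,\ldots,K_5>0$, $r_1\in(0,2]$, $r_2\in(0,1]$ and $\iota\in[0,1)$ are constants.

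\begin{cd}\label{cd:3}
$\sigma_d(\bC)$, $\sigma_{d_1}(\bM_1)$, $\sigma_{d_2}(\bM_2)$ and $\sigma_d(\bM)$ exceed a positive constant.
\end{cd}

\begin{cd}\label{cd:4}
For $x>0$ and all $i,j,t$, both $\P(|y_{i,j,t}|>x)$ and $\P(|\xi_t|>x)$ are at most $K_1\exp(-K_2x^{r_1})$. For $k\ge1$, $\alpha(k)\le K_3\exp(-K_4k^{r_2})$.
\end{cd}

\begin{cd}\label{cd:5}
(i) $\|\bSigma_i(k)\|_2\le K_5$ for all $i$ and $k$. (ii) The sum of $|\sigma|^\iota$ over the entries $\sigma$ of any row (column) of $\bSigma_1(k)$ is at most $s_1$ ($s_2$). The corresponding bounds for $\bSigma_2(k)$ are $s_3$ and $s_4$. These four numbers may grow with $p$ and $q$.
\end{cd}

\begin{cd}\label{cd:6}
$\sigma_{d(d-1)/2}(\bOmega)$ exceeds a positive constant.
\end{cd}

CDHY state Condition \ref{cd:6} with $(\bE_2\otimes\bE_1)\bW\bE_3^\T$ in place of $\bW$, for certain orthogonal matrices $\bE_i$. By \eqref{eq:inv} and \eqref{eq:h}, this changes the singular values of $\bOmega$ by a factor of at most $\sqrt2$, so the two forms are equivalent. Define
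\[
\lambda_n=\Big\{\frac{\log(pq)}n\Big\}^{1/2},\qquad
\Pi_n=\{(s_1s_2)^{1/2}+(s_3s_4)^{1/2}\}\lambda_n^{1-\iota},\qquad
\epsilon=\max_{i,k}\|\hat\bSigma_i(k)-\bSigma_i(k)\|_2\,.
\]
In the notation of CDHY, $\Pi_n=\Pi_{1,n}+\Pi_{2,n}$. The next proposition is deterministic. It says that Steps 1--3 produce the situation of Proposition \ref{pro:jd}.

\begin{proposition}\label{pro:T}
Let $d\ge2$, let Conditions \ref{cd:1}--\ref{cd:3}, \ref{cd:5}(i) and \ref{cd:6} hold, and let $\epsilon$ be below a small constant. There are well-conditioned matrices $\bT=(\bt_1,\ldots,\bt_d)$, with unit columns, and $\bGamma=(\gamma_{\ell,m})$ such that
\begin{enumerate}
\item[(i)] $\hat\bR\hat\bW\bT=\bC+O(\epsilon)$;
\item[(ii)] $\tilde\bH_m=\sum_\ell\gamma_{\ell,m}\bt_\ell\bt_\ell^\T+O(\epsilon)$ for $m\in[d]$;
\item[(iii)] if $\tilde\bH^{-1}=O(1)$, then $\hat\bPi$ is defined and well conditioned.
\end{enumerate}
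In (iii) the constants may also depend on the bound for $\tilde\bH^{-1}$.
\end{proposition}

Steps 3 and 4 leave the choices of $\bphi$ and $\bPhi$ open. The proof in CDHY selects $\bphi$ so that $\tilde\bH^{-1}$ is bounded with probability tending to one. It takes $\bPhi$ to be the solution which approaches the exact diagonalizer as the noise vanishes. We adopt these conventions in a wider form. We allow any unit $\bphi$ with
\begin{equation}\label{eq:phi}
\|\tilde\bH^{-1}\|_2=O_{\rm p}(1)\,,
\end{equation}
and by a joint diagonalizer we mean any $\bPhi\in\calD$ of either of the following kinds:
\begin{enumerate}
\item[(J1)] an exact or approximate minimizer: $r(\bPhi)=\inf_{\calD}r+O_{\rm p}(\Pi_n)$;
\item[(J2)] an exact or approximate stationary point at which the criterion tends to zero, however slowly: $g(\bPhi)=O_{\rm p}\{r^2(\bPhi)+\Pi_n\}$ and $r(\bPhi)=o_{\rm p}(1)$.
\end{enumerate}
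The solution analyzed in CDHY is of kind (J2), by Section \ref{sec:jd}. Hence the following result contains their Theorem 2.

\begin{theorem}\label{thm}
Let $d\ge2$ and assume Conditions \ref{cd:1}--\ref{cd:6}. Take $\delta_1=\breve C\lambda_n$ and $\delta_2=\tilde C\lambda_n$ with large enough constants $\breve C$ and $\tilde C$. Suppose that $\Pi_n\ll1$ and $\log(pq)\ll n^{\nu/(2-\nu)}$, where $\nu=(2/r_1+1/r_2)^{-1}$. On the event $(\hat d_1,\hat d_2,\hat d)=(d_1,d_2,d)$, there are a permutation $(j_1,\ldots,j_d)$ of $[d]$ and signs $\kappa_{1,\ell},\kappa_{2,\ell}\in\{-1,1\}$ such that
\[
\max_{\ell\in[d]}|\kappa_{1,\ell}\hat\ba_{j_\ell}-\ba_\ell|_2+
\max_{\ell\in[d]}|\kappa_{2,\ell}\hat\bb_{j_\ell}-\bb_\ell|_2=O_{\rm p}(\Pi_n)\,.
\]
\end{theorem}

\begin{remark}
The proof uses nothing about $\hat\bPi$ except that it is well conditioned. Theorem \ref{thm} therefore also holds with $\hat\bPi$ replaced by $\bI_d$, and then no $\bphi$ is needed. Orthonormality of $\tilde\bh_1,\ldots,\tilde\bh_d$ is already enough for the eigengap-free rate.
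\end{remark}

\begin{remark}
Requirement \eqref{eq:phi} holds if $\bphi$ is uniform on the sphere and independent of the data. Indeed, $\tilde\bH=\bT\diag(\bGamma\bphi)\bT^\T+O(\epsilon)$, and the rows of $\bGamma$ have norms bounded below. Other rules, such as the one used in the simulations of CDHY, are covered when they satisfy \eqref{eq:phi}. Invertibility of $\tilde\bH$ alone does not even ensure that \eqref{eq:Pi} is defined. For example, let $d=3$, let $\be_i$ be the coordinate vectors, and let the $\tilde\bH_m$ span the same space as $\be_1\be_1^\T$, $\be_2\be_2^\T+\be_3\be_3^\T$ and $\bX=\be_2\be_2^\T+\epsilon(\be_1\be_2^\T+\be_2\be_1^\T)$. For $\tilde\bH\propto\diag(-\epsilon^2,1,1)$ we have $\tr\{(\bX\tilde\bH^{-1})^2\}<0$. So $\bUps_1^\T\bUps_2$ is not positive definite, and the matrix in braces in \eqref{eq:Pi} cannot be either.
\end{remark}

\begin{remark}
As in CDHY, nothing is asserted about the convergence of a numerical iteration from an arbitrary starting point. Some selection among its fixed points, as in (J2), is unavoidable even without noise. Take $d=3$ and $\hat\bH_m=\be_m\be_m^\T$. Let $\bPhi\in\calD$ be a multiple of the matrix with diagonal entries $a$ and off-diagonal entries $1$, where $a^3+a+1=0$. Then $g(\bPhi)=0$, yet $\bPhi$ diagonalizes none of the $\hat\bH_m$.
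\end{remark}

\appendix

\section{Proofs of Propositions \ref{pro:id}--\ref{pro:T}}\label{app:pro}

\subsection{Proof of Proposition \ref{pro:id}}

The first claim holds because each $\ba_\ell\bb_\ell^\T$ has rank one. For the second we may assume $\omega>0$, so that $\dim\ker(\bOmega)\le d$. Define $\bh$ by $\calS(\bh)=\bTheta\bX\bTheta^\T$. Then $|\Omega_{\bC}(\bX)|_2=|\bOmega\bh|_2$ by \eqref{eq:C}--\eqref{eq:h}. The diagonal matrices $\bX$ thus give a $d$-dimensional subspace of $\ker(\bOmega)$, which must be all of it. Consequently
\[
|\bOmega\bh|_2\ge\omega\,{\rm dist}\{\bh,\ker(\bOmega)\}
\ge\omega\min_{\bD\ {\rm diagonal}}\|\bTheta(\bX-\bD)\bTheta^\T\|_{\rm F}
\ge\omega\,\sigma_d^2(\bC)\|\off(\bX)\|_{\rm F}\,.
\]
\hfill$\Box$

\subsection{Proof of Proposition \ref{pro:jd}}

Let $\bPhi\in\calD$ and $\bPhi^{-1}=(\hat\btheta_1,\ldots,\hat\btheta_d)$, and write $r=r(\bPhi)$, $g=g(\bPhi)$ and $\tau=r+\eta$. Let $\rho_i$ be the norm of the $i$-th row of $\bPhi$. This row has inner product $1$ with the unit vector $\hat\btheta_i$, so $\rho_i\ge1$. Put $\bZ=(z_{i,\ell})=\bPhi\bT$, and let $\bgamma_\ell^\T$ be the $\ell$-th row of $\bGamma$. The hypothesis gives
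\begin{equation}\label{eq:key}
\bd_{i,j}=\sum_{\ell=1}^dz_{i,\ell}z_{j,\ell}\,\bgamma_\ell+O(\eta\rho_i\rho_j)\,.
\end{equation}
Taking $\bPhi=\bT^{-1}$ shows that $r(\bT^{-1})\lesssim\eta$.

(i) Let $\bF=(f_{i,\ell})$ with $f_{i,\ell}=z_{i,\ell}/\rho_i\in[-1,1]$. Multiplying \eqref{eq:key} by $(\bGamma^\T)^{-1}$ and dividing by $\rho_i\rho_j\ge1$, we get
\begin{equation}\label{eq:prod}
|f_{i,\ell}f_{j,\ell}|\lesssim\tau\qquad\text{for all $\ell$ and all $i\ne j$}\,.
\end{equation}
Each row of $\bF$ has norm at least $\sigma_d(\bT)\ge1/N$, so we can mark in it an entry of modulus at least $1/(N\sqrt d)$. By \eqref{eq:prod}, all other entries in the column of a marked entry are $O(\tau)$. For small $\tau$ no column has two marks, and hence every column has exactly one.

Permuting the rows of $\bPhi$ and changing their signs affects neither $r$ nor $g$. We may therefore assume that the marked entries are on the diagonal and positive. Then $\off(\bF)=O(\tau)$ and $\bF$ is well conditioned. The $i$-th column of $\bT\bF^{-1}$ is $\rho_i\hat\btheta_i$, so $\rho_i=O(1)$ and $\off(\bZ)=O(\tau)$. Now $\bT=\bPhi^{-1}\bZ$ yields $\bt_i=z_{i,i}\hat\btheta_i+O(\tau)$. Both vectors have unit length, so $z_{i,i}=1+O(\tau)$. This proves (i).

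(ii) We have shown that $\bZ=\bI_d+O(\tau)$ and $\rho_i=O(1)$. Hence \eqref{eq:key} gives $\bd_{i,i}=\bgamma_i+O(\tau)$ and, for $i\ne j$,
\[
\bd_{i,j}=z_{j,i}\bgamma_i+z_{i,j}\bgamma_j+O(\tau^2+\eta)
=z_{j,i}\bd_{i,i}+z_{i,j}\bd_{j,j}+O(\tau^2+\eta)\,.
\]
Take the inner product with $\bd_{i,j}=\bd_{j,i}$ and sum over $i\ne j$ to obtain $r^2\lesssim\tau g+r(\tau^2+\eta)$. If $r\le\eta$ there is nothing to prove. Otherwise $\tau\le2r$, so $r\lesssim g+r^2+\eta$. Since $r$ is small, the term $r^2$ can be absorbed in the left side.
\hfill$\Box$

\subsection{Proof of Proposition \ref{pro:T}}

We use the following lemma, proved in Section \ref{app:sub}.

\begin{lemma}\label{lem:sub}
Let $\bS$ have rank $m\ge1$, and let the columns of $\bN$ be $m$ leading left-singular vectors of a matrix $\hat\bS$ of the same size. Every unit vector $\bx\in\calM(\bS)$ satisfies
\[
|\bx-\bN\bN^\T\bx|_2\le2\|\hat\bS-\bS\|_2/\sigma_m(\bS)\,.
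\]
\end{lemma}

(i) Apply Lemma \ref{lem:sub} to $\bS=(\bSigma_1(1),\ldots,\bSigma_1(K))$ and its estimate $\hat\bS$, for which $\bS\bS^\T=\bM_1$ and $\hat\bS\hat\bS^\T=\hat\bM_1$. Since $\hat\bP$ and $\bP$ have equal rank, this gives
\[
\|\hat\bP\hat\bP^\T-\bP\bP^\T\|_2=\|\bP-\hat\bP\hat\bP^\T\bP\|_2\lesssim\epsilon\,.
\]
The same holds for $\hat\bQ$, and so $\hat\bR\hat\bR^\T=\bR\bR^\T+O(\epsilon)$.

Next let $\bS$ consist of the blocks $\bR\bR^\T\bSigma_2(k)\bR\bR^\T$, $k\in[\tilde K]$, placed side by side, and let $\hat\bS$ be its estimate. By Condition \ref{cd:5}(i), $\hat\bS=\bS+O(\epsilon)$. Also $\bS\bS^\T=\bR\bM\bR^\T$ and $\hat\bS\hat\bS^\T=\hat\bR\hat\bM\hat\bR^\T$. Thus $\calM(\bS)=\calM(\bC)$, and Lemma \ref{lem:sub} with $\bN=\hat\bR\hat\bW$ gives $\bN\bN^\T\bC=\bC+O(\epsilon)$. In particular the columns of $\bN^\T\bC$ have norms $1+O(\epsilon)$. Normalize them and call the result $\bT$. Then $\bN\bT=\bC+O(\epsilon)$, and $\bT$ is well conditioned because $\sigma_d(\bT)=\sigma_d(\bN\bT)=\sigma_d(\bC)+O(\epsilon)$.

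(ii) By \eqref{eq:inv}, part (i) and the bound on the bilinear map $\bPsi$, every symmetric $\bX$ satisfies
\begin{equation}\label{eq:transfer}
|\Omega_{\hat\bW}(\bT\bX\bT^\T)|_2=|\Omega_{\bN\bT}(\bX)|_2=|\Omega_{\bC}(\bX)|_2+O(\epsilon\|\bX\|_{\rm F})\,.
\end{equation}
Letting $\bX$ range over the diagonal matrices, we see from Proposition \ref{pro:id} and \eqref{eq:h} that $|\hat\bOmega\bh|_2\lesssim\epsilon|\bh|_2$ on a $d$-dimensional space. By the Courant--Fischer theorem the $d$ smallest singular values of $\hat\bOmega$ are $O(\epsilon)$, that is, $|\Omega_{\hat\bW}(\tilde\bH_m)|_2\lesssim\epsilon$.

Write $\tilde\bH_m=\bT\bX_m\bT^\T$, where $\bX_m=O(1)$. Now \eqref{eq:transfer} gives $|\Omega_{\bC}(\bX_m)|_2\lesssim\epsilon$, and Proposition \ref{pro:id} gives $\off(\bX_m)=O(\epsilon)$. This is the required representation, with the diagonal of $\bX_m$ as the $m$-th column of $\bGamma=O(1)$. As the $\tilde\bh_m$ are orthonormal, \eqref{eq:h} shows that every unit vector $\bx$ satisfies
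\[
2^{-1/2}\le\Big\|\sum_mx_m\tilde\bH_m\Big\|_{\rm F}\lesssim|\bGamma\bx|_2+\epsilon\,.
\]
Hence $\bGamma$ is well conditioned.

(iii) Put $\bGamma_m=\diag(\gamma_{1,m},\ldots,\gamma_{d,m})$ and $\bLambda=\diag(\bGamma\bphi)$. Since $\tilde\bH=\bT\bLambda\bT^\T+O(\epsilon)$ is well conditioned, so is $\bLambda$, and $\tilde\bH_m\tilde\bH^{-1}=\bT\bGamma_m\bLambda^{-1}\bT^{-1}+O(\epsilon)$. The $(m,k)$-th entries of $\bUps_0^\T\bUps_2$ and $\bUps_1^\T\bUps_2$ are therefore
\begin{align*}
\tr(\tilde\bH_m\tilde\bH_k\tilde\bH^{-1})&=\tr(\bGamma_m\bT^\T\bT\bGamma_k\bLambda^{-1})+O(\epsilon)\,,\\
\tr(\tilde\bH_m\tilde\bH^{-1}\tilde\bH_k\tilde\bH^{-1})&=\tr(\bGamma_m\bGamma_k\bLambda^{-2})+O(\epsilon)\,.
\end{align*}
Because $\bT^\T\bT$ has unit diagonal, these two matrices are within $O(\epsilon)$ of the well-conditioned matrices $\bGamma^\T\bLambda^{-1}\bGamma$ and $\bGamma^\T\bLambda^{-2}\bGamma$. The symmetric matrix in braces in \eqref{eq:Pi} thus equals $\bGamma^\T\bGamma+O(\epsilon)$. It is positive definite and well conditioned, and so is its inverse square root.
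\hfill$\Box$

\section{Proof of Theorem \ref{thm}}\label{app:thm}

The probabilistic input is the following lemma, proved in Section \ref{app:eps}.

\begin{lemma}\label{lem:eps}
Under the assumptions of Theorem \ref{thm}, $\epsilon=O_{\rm p}(\Pi_n)$.
\end{lemma}

By Lemma \ref{lem:eps} and \eqref{eq:phi}, we may work on an event, of probability arbitrarily close to one for large $n$, on which all three parts of Proposition \ref{pro:T} hold. Proposition \ref{pro:jd} then applies to $\hat\bH_1,\ldots,\hat\bH_d$, with $\bGamma\hat\bPi$ in place of $\bGamma$ and with $\eta=O(\epsilon)$.

Under (J1), $r(\bPhi)\le r(\bT^{-1})+O_{\rm p}(\Pi_n)$. Under (J2), Proposition \ref{pro:jd}(ii) gives $r(\bPhi)\le O_{\rm p}(\Pi_n)+o_{\rm p}(1)\,r(\bPhi)$. In both cases $r(\bPhi)=O_{\rm p}(\Pi_n)$. By Proposition \ref{pro:jd}(i), $\hat\btheta_{j_\ell}=\pm\bt_\ell+O_{\rm p}(\Pi_n)$ for some permutation $(j_1,\ldots,j_d)$. Multiplying by $\hat\bR\hat\bW$, using Proposition \ref{pro:T}(i) and reshaping, we obtain
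\[
\hat\bP\hat\bC_{j_\ell}\hat\bQ^\T=\pm\ba_\ell\bb_\ell^\T+O_{\rm p}(\Pi_n)\,.
\]
The left side has $\hat\ba_{j_\ell}$ as a leading left-singular vector. Lemma \ref{lem:sub} with $m=1$ yields
\[
\min_{\kappa=\pm1}|\kappa\hat\ba_{j_\ell}-\ba_\ell|_2\le\sqrt2\,|\ba_\ell-\hat\ba_{j_\ell}\hat\ba_{j_\ell}^\T\ba_\ell|_2=O_{\rm p}(\Pi_n)\,.
\]
Transposing gives the same bound for $\hat\bb_{j_\ell}$.
\hfill$\Box$

\section{Proofs of Auxiliary Lemmas}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:sub}}\label{app:sub}

Write $\bx=\bS\by$ with $|\by|_2\le1/\sigma_m(\bS)$. By Weyl's inequality,
\[
\|(\bI-\bN\bN^\T)\hat\bS\|_2=\sigma_{m+1}(\hat\bS)\le\|\hat\bS-\bS\|_2\,.
\]
Hence $\|(\bI-\bN\bN^\T)\bS\|_2\le2\|\hat\bS-\bS\|_2$, and applying this matrix to $\by$ gives the claim.
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:eps}}\label{app:eps}

We use the Bernstein inequality of Merlev\`ede et al.\ (2011, Theorem 1 and the remarks after it) in the following form. Suppose that real random variables $\zeta_t$ satisfy $\P(|\zeta_t|>x)\le C_0\exp(-x^a/C_0)$ for all $x>0$, and have $\alpha$-mixing coefficients at most $C_0\exp(-j^b/C_0)$ at lag $j$. Suppose also that $\nu=(1/a+1/b)^{-1}<1$. Then, for $n\ge4$ and $x>0$,
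\begin{equation}\label{eq:bern}
\P\Big\{\Big|\sum_{t=1}^n(\zeta_t-\E\zeta_t)\Big|\ge x\Big\}\le n\exp(-x^\nu/C)+2\exp\{-x^2/(Cn)\}\,,
\end{equation}
where $C$ depends only on $(a,b,C_0)$.

Let $\sigma$ be an entry of $\bSigma_i(k)$, and let $\hat\sigma$ be its sample version before thresholding. Both are built from two scalar series $u_t$ and $v_t$, each equal to $\xi_t$ or to an entry of $\bY_t$. Subtracting bounded constants, we may assume $\E\bar u=\E\bar v=0$. With $\langle\cdot\rangle$ denoting the average over $k<t\le n$,
\[
\hat\sigma=\langle u_tv_{t-k}\rangle-\bar u\langle v_{t-k}\rangle-\bar v\langle u_t\rangle+\bar u\bar v\,.
\]
The five averages here have bounded expectations, and replacing each by its expectation turns the right side into $\sigma$. Since $k$ is bounded, Condition \ref{cd:4} lets us apply \eqref{eq:bern} to each average with $a=r_1/2$ and $b=r_2$. Thus, for a new constant $C$,
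\[
\P(|\hat\sigma-\sigma|>x)\lesssim n\exp\{-(nx)^\nu/C\}+\exp(-nx^2/C)\,,\qquad 0<x\le1\,.
\]
Let $\Delta$ be the maximum of $|\hat\sigma-\sigma|$ over all the $O(p^2q^2)$ entries. The growth condition on $pq$ implies $\log(pq)+\log n\ll(n\lambda_n)^\nu$. Hence, for every fixed $L>0$, the union bound gives
\begin{equation}\label{eq:max}
\P(\Delta>L\lambda_n)\lesssim(pq)^{2-L^2/C}+o(1)\,.
\end{equation}
By passing to subsequences, it suffices to consider two cases.

Suppose that $pq\to\infty$. By \eqref{eq:max}, $\Delta\le\min(\delta_1,\delta_2)/2$ with probability tending to one. On this event an entry with $|\sigma|<\delta_i/2$ is estimated by zero, and any other entry is estimated with error at most $3\delta_i/2$. So every error after thresholding is at most $3|\sigma|^\iota\delta_i^{1-\iota}$. The squared spectral norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. Condition \ref{cd:5}(ii) therefore gives $\epsilon\lesssim\Pi_n$.

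Suppose instead that $pq$ is bounded. Every error after thresholding is at most $\delta_i+\Delta$, so $\epsilon=O_{\rm p}(\lambda_n)$ by \eqref{eq:max}. The same norm inequality and Conditions \ref{cd:3} and \ref{cd:5} give $1\lesssim\|\bM_1\|_2\le KK_5^{2-2\iota}s_1s_2$. Hence $\lambda_n\lesssim\Pi_n$, which finishes the proof.
\hfill$\Box$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Afsari, B. (2008). Sensitivity analysis for the problem of matrix joint diagonalization. \emph{SIAM J. Matrix Anal. Appl.} 30, 1148--1171.

Bhaskara, A., Charikar, M. and Vijayaraghavan, A. (2014). Uniqueness of tensor decompositions with applications to polynomial identifiability. \emph{Proc. COLT}. arXiv:1304.8087.

Bhaskara, A., Chen, A., Perreault, A. and Vijayaraghavan, A. (2019). Smoothed analysis in unsupervised learning via decoupling. \emph{Proc. FOCS}. arXiv:1811.12361.

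Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Ann. Statist.} 36, 2577--2604.

Cai, Y. and Li, R.-C. (2019). Perturbation analysis for matrix joint block diagonalization. \emph{Linear Algebra Appl.} 581. arXiv:1703.00591.

Chang, J., Du, Y., Huang, G. and Yao, Q. (2024). Identification and estimation for matrix time series CP-factor models. arXiv:2410.05634. Journal version in \emph{Ann. Statist.}

Chang, J., He, J., Yang, L. and Yao, Q. (2023). Modelling matrix time series via a tensor CP-decomposition. \emph{J. R. Stat. Soc. Ser. B} 85, 127--148.

Chang, J., Huang, G., Yao, Q. and Yu, L. (2026). CP-factorization for high dimensional tensor time series and double projection iterations. arXiv:2606.08560.

De Lathauwer, L. (2006). A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization. \emph{SIAM J. Matrix Anal. Appl.} 28, 642--666.

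Han, Y., Yang, D., Zhang, C.-H. and Chen, R. (2024). CP factor model for dynamic tensors. \emph{J. R. Stat. Soc. Ser. B} 86, 1383--1413.

Jiang, T. and Sidiropoulos, N. D. (2004). Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints. \emph{IEEE Trans. Signal Process.} 52, 2625--2636.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.} 18, 95--138.

Merlev\`ede, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \emph{Probab. Theory Related Fields} 151, 435--474. arXiv:0902.0582.

Shi, D., Cai, Y. and Xu, S. (2015). Some perturbation results for a normalized non-orthogonal joint diagonalization problem. \emph{Linear Algebra Appl.} 484, 457--476.

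Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12, 99--111.

Ye, H. and Yau, C. Y. (2026). Identification problem and quasi-maximum likelihood estimation for matrix-variate CP-factor models. arXiv:2609.20910.

Ziehe, A., Laskov, P., Nolte, G. and M\"uller, K.-R. (2004). A fast algorithm for joint diagonalization with non-orthogonal transformations and its application to blind source separation. \emph{J. Mach. Learn. Res.} 5, 777--800.

\endgroup
\end{document}
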